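\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb N}
\newcommand{\Rp}{\mathbb R_{\ge 0}}
\newcommand{\T}{\mathbb T}
\newcommand{\SV}{\mathsf{SV}}
\newcommand{\s}{\mathsf s}
\newcommand{\e}{\mathsf e}
\newcommand{\Rule}{\mathcal R}
\newcommand{\E}{\mathcal E}
\newcommand{\A}{\mathcal A}
\newcommand{\Lang}{\mathcal L}
\newcommand{\later}{\mathsf{later}}

\title{Synthesis of one-sided timeline-based planning strategies\\ over dense time and with binary constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Timeline-based planning describes a system by state variables whose evolutions are tied together by synchronization rules. Strategies can be synthesized from a deterministic automaton for the solution plans. Della Monica, Montanari, and Sala built such an automaton, of singly exponential size, for eager rules, which are qualitative, disjunction-free, and unambiguous. We extend their theorem to metric constraints and to dense time. A rule is \emph{one-sided} if, apart from ordering constraints, it bounds the distances between different tokens only from below or only from above. Durations and absolute times may be constrained freely, and all constants are in binary. For problems with one-sided rules and logarithmically many disjuncts per rule, we build a deterministic timed automaton with polynomially many clocks and singly exponential size. Over discrete time, it yields a singly exponential deterministic finite automaton. Strategy existence for these problems is EXPTIME-complete over both time domains, and it stays decidable with any number of disjuncts. These results follow from a general bound on the number of clocks, linear in a parameter that we call width. The linear dependence is optimal in the worst case. Over dense time, one positive lower bound and one positive upper bound in the same rule can already exclude every deterministic timed automaton.
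\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Timeline-based planning} grew out of the scheduling of space missions~\cite{Mus94}. A domain consists of state variables. A plan assigns to each of them a sequence of time intervals, called tokens, in which the variable has a constant value. Synchronization rules say how tokens must be placed with respect to each other~\cite{COU16}. When some choices belong to an environment, one needs a strategy instead of a plan. The usual way to find one is to build a \emph{deterministic} automaton for the solution plans and to solve a game on it.

Over discrete time, plan existence is EXPSPACE-complete~\cite{GMCO17} and strategy existence is 2EXPTIME-complete~\cite{GMOCR20}. Acampora et al.~\cite{AGGMP24} give a deterministic finite automaton (DFA) of doubly exponential size. \emph{Qualitative} problems, which only constrain the order of events, have exponential nondeterministic automata and a PSPACE-complete plan-existence problem~\cite{DGLM20}. The work closest to ours is that of Della Monica, Montanari, and Sala~\cite{DMS25}. They obtain a DFA of singly exponential size for \emph{eager} problems, whose rules are qualitative, disjunction-free, and subject to a syntactic unambiguity condition. They show that the bound fails under unrestricted disjunction. They leave open whether unambiguity is needed and whether the approach extends to dense time.

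Over dense time, plan existence is undecidable, even if each single constraint is just a lower bound or just an upper bound~\cite{BMMP19}. Bozzelli et al.~\cite{BMMP18} recover decidability for rules that look only into the future and mention each quantified token in at most one constraint between tokens. Their procedures go through metric temporal logic and nondeterministic timed automata, so they do not provide a game arena. We are not aware of an earlier deterministic construction for metric synchronization rules over dense time.

In this paper, we show that the theorem of~\cite{DMS25} survives both binary constants and dense time for \emph{one-sided} rules. Such a rule may impose minimum delays between tokens, or deadlines between tokens, but not both. Different rules may make different choices. Ordering constraints, token durations, and absolute times are unrestricted, and no unambiguity is required.

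More generally, we assign to a problem $P$ a \emph{width} $w$. A one-sided rule with $k$ disjuncts has width at most $2^k$, whatever its constants. If $w$ is finite, the solution plans of $P$ are accepted by a deterministic timed automaton (DTA) with $O(w|P|^2)$ clocks and size $2^{w|P|^{O(1)}}$. Over discrete time, they are also accepted by a DFA of that size (Theorem~\ref{thm:main}). Eager problems have width at most $2$. So do all qualitative disjunction-free problems, which shows that unambiguity is not needed. For polynomially bounded width, strategy existence is EXPTIME-complete over both time domains (Theorem~\ref{thm:games}).

Two lower bounds delimit these results. First, for any interval with a positive lower bound and any interval with a positive finite upper bound, some disjunction-free rule using just these two has no DTA over dense time (Theorem~\ref{thm:nodta}). This determines exactly which sets of intervals guarantee a DTA (Corollary~\ref{cor:dichotomy}). Second, there are problems of arbitrarily large width $w$, and of size polynomial in $\log w$, that need $w/8$ clocks over dense time and $2^{w/8}$ DFA states over discrete time (Theorem~\ref{thm:clocks}).

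Our automaton stores a small set of past tokens that no continuation can tell apart from the whole past. Several known ideas enter its construction. Solutions of monotone constraints are closed under pointwise minimum and maximum~\cite{JC95,GKS06}, and a finite distributive lattice is generated by its join-irreducible elements~\cite{Bir37}. The linearity condition of~\cite{DMS25} already arranges pending obligations in a chain. That one-sided intervals need few clocks goes back, for nondeterministic automata, to Alur, Feder, and Henzinger~\cite{AFH96}. Maler, Ni\v{c}kovi\'c, and Pnueli~\cite{MNP05} showed that having to remember unboundedly many recent events prevents determinism, and bounded variability is a known remedy~\cite{NP10}. One-sided rules need no bound on variability.

Section~\ref{sec:background} fixes the model, and Section~\ref{sec:fragment} defines one-sided rules and width. Section~\ref{sec:words} encodes plans as timed words. Section~\ref{sec:lower} proves the lower bounds, Section~\ref{sec:dta} builds the automaton, and Section~\ref{sec:games} applies it to synthesis. Section~\ref{sec:conclusions} lists open questions. The main technical lemma is proved in Appendix~\ref{app:reduction}.

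\section{Background}\label{sec:background}

We use the formalism of~\cite{COU16,DMS25} over a time domain $\T$, which is either $\N$ (\emph{discrete time}) or $\Rp$ (\emph{dense time}). An \emph{interval} is a nonempty interval of $\Rp$ with endpoints in $\N\cup\{\infty\}$. Each finite endpoint may be open or closed and is written in binary.

\begin{definition}[State variable]
A \emph{state variable} $x$ has a finite set of values $V_x$, a transition function $T_x\colon V_x\to 2^{V_x}$, and an interval $D_x(v)$ of allowed durations for each $v\in V_x$. We put $d(x,v)=\inf D_x(v)$. Over discrete time, we assume $d(x,v)\ge1$.
\end{definition}

\begin{definition}[Token, timeline, and plan]
A \emph{token} of \emph{type} $(x,v)$ has a start time and a strictly later end time in $\T$, whose difference lies in $D_x(v)$. A \emph{timeline} for $x$ is a nonempty finite sequence of tokens for $x$. The first starts at $0$, each other one starts when its predecessor ends, and consecutive values respect $T_x$. A \emph{plan} over a set $\SV$ of state variables consists of one timeline per variable, all ending at the same time.
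\end{definition}

A \emph{term} is $0$, $\s(a)$, or $\e(a)$. The last two denote the start and the end of the token named $a$. An \emph{atom} has the form $q-p\in I$, for terms $p,q$ and an interval $I$. We write $p\le q$ for $q-p\in[0,\infty)$, and $p=q$ for $p\le q\wedge q\le p$.\footnote{This covers the atoms of~\cite{DMS25}. A comparison with a number can be rewritten as a comparison with $0$, and an unsatisfiable atom as $0-0\in[1,1]$. We disregard the empty plan, which only affects whether the initial state of an automaton is accepting.} An \emph{existential statement}, or just \emph{statement}, has the form
\[
\exists a_1[x_1=v_1]\dots a_r[x_r=v_r].\ \mathcal C,
\]
where $\mathcal C$ is a conjunction of atoms. A \emph{synchronization rule} is
\[
a_0[x_0=v_0]\to\E_1\vee\dots\vee\E_k
\qquad\text{or}\qquad
\top\to\E_1\vee\dots\vee\E_k,
\]
where $k\ge1$ and the $\E_j$ are statements. In the first case, the tokens of type $(x_0,v_0)$ are the \emph{triggers} of the rule. In the second case, the rule is \emph{triggerless}.

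The \emph{names} of a statement are its quantified names, together with $a_0$ in a rule of the first form. We assume that there is at least one, and that no other name occurs in $\mathcal C$. A \emph{match} of a statement in a set $X$ of tokens maps its names to tokens in $X$ of the declared types, not necessarily distinct, so that all atoms hold. A \emph{match for a trigger} $\tau$ is a match of some statement of the rule that sends $a_0$ to $\tau$. A plan satisfies a rule of the first form if each of its triggers has a match in the plan. It satisfies a triggerless rule if some statement has a match in the plan.

\begin{definition}[Planning problem and solution plan]
A \emph{planning problem} is a pair $P=(\SV,S)$, where $S$ is a finite set of rules over the finite set $\SV$ of state variables. Its size $|P|$ is the length of its representation. A \emph{solution plan} is a plan over $\SV$ that satisfies all rules in $S$.
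\end{definition}

\section{The one-sided fragment}\label{sec:fragment}

We now introduce the parameters that govern the size of our automata. An atom is \emph{local} if it mentions at most one name. Thus, local atoms constrain durations and absolute times. Any other atom $q-p\in I$ is a \emph{link}, and the name occurring in $p$ is its \emph{source}.

\begin{definition}[Load and one-sided rule]\label{def:load}
Let $\mu\in\N$. A rule has
\begin{itemize}
\item \emph{$\mu$-bounded deadlines} if every link $q-p\in I$, with source of type $(x,v)$, satisfies $\sup I=\infty$ or $\sup I\le\mu\, d(x,v)$;
\item \emph{$\mu$-bounded delays} if every such link satisfies $\inf I\le\mu\, d(x,v)$.
\end{itemize}
The \emph{load} $\mu(\Rule)$ of a rule $\Rule$ is the least $\mu$ for which \emph{at least one} of the two conditions holds, and $\infty$ if there is none. A rule of load $0$ is \emph{one-sided}. A problem is one-sided if all its rules are.
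\end{definition}

So a rule is one-sided if all its links have $\sup I\in\{0,\infty\}$, or all have $\inf I=0$. In general, the load counts how many source tokens fit within the bounds on the cheaper side. The constants on the other side play no role. Over discrete time, the load is always finite.

The second parameter counts disjuncts. Following a suggestion of Acampora et al.~\cite{AGGM23}, we single out those that only look backwards. Given a statement, let $\preceq$ be the least preorder on terms such that $\s(a)\preceq\e(a)$ for each name $a$, and $p\preceq q$ for each link $q-p\in I$.

\begin{definition}[Past statement and width]\label{def:width}
A statement of a rule with trigger name $a_0$ is \emph{past} if $\s(a)\preceq\e(a_0)$ for each of its names $a$, and $p\preceq\e(a_0)$ for each term $p\ne0$ in its atoms. Let $\kappa(\Rule)$ be the number of statements of $\Rule$ that are not past, or $0$ if $\Rule$ is triggerless. The \emph{width} of $\Rule$ is
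\[
w(\Rule)=2^{\kappa(\Rule)}\,(\mu(\Rule)+1).
\]
The width of a problem is the largest width of its rules, or $1$ if it has none.
\end{definition}

As an example, consider the rule
\begin{align*}
a_0[x=\mathit{Science}]\to{}&\exists b[y=\mathit{Send}]\,c[z=\mathit{Visible}].\ \s(b)-\e(a_0)\in[0,3600]\\
&\wedge\ \e(b)-\s(b)\in[90,120]\ \wedge\ \s(c)\le\s(b)\ \wedge\ \e(b)\le\e(c).
\end{align*}
Within an hour of each observation, a transmission of suitable length must begin, and it must lie inside a visibility window. The atom with interval $[90,120]$ is local, so the rule is one-sided and has width $2$. It is not eager, both because of its metric atoms and because $c$ is ambiguous in the sense of~\cite{DMS25}. Replacing $[0,3600]$ by $[600,\infty)$ gives another one-sided rule. Replacing it by $[600,3600]$ gives a rule of load $\lceil600/d\rceil$, where $d=d(x,\mathit{Science})$, and of infinite load if $d=0$.

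Every qualitative rule is one-sided. Hence all thirteen Allen relations may be used, between any two names, in rules of width at most $2$. A timer of duration $c$ is a single token with duration interval $[c,c]$, whereas its eager encoding in~\cite{DMS25} has size linear in $c$.

\section{From plans to timed words}\label{sec:words}

The alphabet consists of a symbol $\#$ and of the partial maps $\sigma$ on $\SV$ with $\sigma(x)\in V_x$, including the empty map. A \emph{timed word} is a finite sequence of letters with strictly increasing timestamps in $\T$. A \emph{history} is a timed word without $\#$ that begins with a total map at time $0$.

For each $x$ in the domain of $\sigma$, the letter $\sigma$ ends the running token of $x$, if any, and starts one of type $(x,\sigma(x))$. The letter $\#$ ends all running tokens. A history followed by $\#$ \emph{encodes} a plan if the resulting tokens form that plan. We write $\Lang(P)$ for the set of timed words that encode solution plans for $P$.

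A DTA~\cite{AD94} has finitely many locations, one of them initial and some accepting. It has finitely many clocks, which start at $0$ and grow with time. A transition reads a letter, checks a guard, and resets some clocks. Guards are Boolean combinations of comparisons between a clock and a natural number. Exactly one transition is enabled for each location, letter, and clock valuation. A \emph{DTA for $P$} is one that accepts $\Lang(P)$.

Over discrete time, a plan has a unique encoding with a letter at every time point up to its end. Dropping the timestamps and $\#$ gives an ordinary word, and a \emph{DFA for $P$} accepts the words obtained in this way from solution plans. This is the encoding of~\cite{DMS25}, except that their letters also repeat the values of the ending tokens. Our proofs apply to both versions.

\section{Instances for which no small automata exist}\label{sec:lower}

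Before building automata, we show that neither factor of the width can be ignored. Both results of this section use the following counting argument. Two histories are \emph{distinguishable} if some common suffix extends exactly one of them to a word of $\Lang(P)$.

\begin{lemma}\label{lem:fooling}
Let $X$ be a set of pairwise distinguishable histories that end at the same time $t$ and have their timestamps in a finite set $G$. If a DTA for $P$ has $N$ locations and $m$ clocks, then $|X|\le N|G|^m$.
\end{lemma}
\begin{proof}
After a history in $X$, each clock has value $t-\theta$ for some $\theta\in G$. Distinguishable histories must lead to different pairs of location and valuation.
\end{proof}

In the next two proofs, variables have values $\{0,1\}$ and allow all transitions. Durations are unconstrained and initial values are $0$, unless stated otherwise.

\begin{theorem}\label{thm:nodta}
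Let $I$ and $J$ be intervals, possibly equal, with $\inf I>0$ and $0<\sup J<\infty$. Over dense time, there is no DTA for the problem whose only rule is
\[
\top\to\exists a[x=1]\,b[y=1]\,c[z=1].\ \s(b)-\s(a)\in I\ \wedge\ \s(c)-\s(a)\in J.
\]
\end{theorem}
\begin{proof}
Put $l=\inf I$ and $u=\sup J$, so that $l,u\ge1$. Fix an integer $g\ge1$ and let $\varepsilon=1/g$. For $Y\subseteq\{1,\dots,g\}$, let $\lambda_Y$ be the history in which $x$ starts a new token at each time $i\varepsilon$, for $1\le i\le g$, with value $1$ exactly when $i\in Y$. These histories end at time $1$.

Choose $l'\in I$ with $l'<l+\varepsilon$, and $u'\in J$ with $u'>u-\varepsilon$. Given $i$, consider the suffix in which $y$ switches to $1$ at time $i\varepsilon+l'$, $z$ switches to $1$ at time $i\varepsilon+u'$, and the plan ends afterwards. Both times exceed $1$. Every match satisfies
\[
(i-1)\varepsilon<i\varepsilon+u'-u\le\s(a)\le i\varepsilon+l'-l<(i+1)\varepsilon,
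\]
and $\s(a)=i\varepsilon$ satisfies both atoms. So the suffix completes $\lambda_Y$ to a solution if and only if $i\in Y$. By Lemma~\ref{lem:fooling}, a DTA would satisfy $2^g\le N(g+1)^m$ for every $g$, which is impossible.
\end{proof}

The next family labels triggers by sets of disjuncts, as in the lower bound of~\cite{DMS25}. In addition, it forces the automaton to remember the time of every trigger.

\begin{theorem}\label{thm:clocks}
For all integers $k,\mu\ge1$ and either time domain, there is a problem of size polynomial in $k+\log\mu$ with a single rule, of load $\mu$ and width $w=2^{k+1}(\mu+1)$, with the following property. Over dense time, every DTA for it has at least $\mu(2^k-1)\ge w/8$ clocks. Over discrete time, every DFA for it has at least $2^{\mu(2^k-1)}$ states.
\end{theorem}
\begin{proof}
Let $q=2^k-1$, $d=2q+2$, and $H=\mu d$. The variables are $x,f,z$ and $x_j,y_j$ for $1\le j\le k$, with $D_f(1)=[d,\infty)$. The rule is $a_0[x=1]\to\E_0\vee\dots\vee\E_k$, where
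\begin{align*}
\E_0&:\ \exists a[f=1]\,b[z=1].\ \s(a)\le\s(a_0)\ \wedge\ \s(b)-\s(a)\in[0,H],\\
\E_j&:\ \exists a[x_j=1]\,b[y_j=1].\ \s(a)=\s(a_0)\ \wedge\ \s(b)-\s(a_0)\in[H,\infty)\qquad(j\ge1).
\end{align*}
Its load is $\mu$, and none of its statements is past.

List the nonempty subsets of $\{1,\dots,k\}$ as $J_1,\dots,J_q$, by nondecreasing size. Fix an integer $g\ge1$, with $g=1$ over discrete time. For $0\le i<\mu$ and $1\le r\le q$, choose a multiple $\theta_{i,r}$ of $1/g$ in $[id+2r-1,\,id+2r]$. Each family of choices defines a history as follows.
\begin{itemize}
\item At each time $id$, for $0\le i<\mu$, variable $f$ starts a token with value $1$.
\item At time $\theta_{i,r}$, variable $x$ and the variables $x_j$ with $j\in J_r$ start tokens with value $1$. We call the resulting trigger $(i,r)$.
\item The history ends with the empty letter at time $H-1$.
\end{itemize}

Take two such histories with $\theta=\theta_{i,r}<\theta'_{i,r}$ for some $(i,r)$. Append the following suffix. Variable $y_j$ switches to $1$ at time $\theta+H$ if $j\in J_r$, and at time $2H$ otherwise. Variable $z$ switches to $1$ at time $(i+1)d+H$. The plan ends at time $3H$.

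In both plans, $\E_0$ holds for trigger $(i',r')$ exactly when $i'>i$. A trigger $(i',r')$ that precedes $(i,r)$ starts before $\theta$, so it satisfies $\E_j$ for any $j\in J_{r'}$. A trigger $(i,r')$ with $r'>r$ satisfies $\E_j$ for any $j$ in the nonempty set $J_{r'}\setminus J_r$. Finally, trigger $(i,r)$ has a match exactly when it starts no later than $\theta$. Hence only the first plan is a solution.

We have found $(g+1)^{\mu q}$ pairwise distinguishable histories. For $g=1$, this gives the bound on DFAs. Over dense time, Lemma~\ref{lem:fooling} gives $(g+1)^{\mu q}\le N(gH)^m$ for all $g$, and so $m\ge\mu q$.
\end{proof}

\section{DTA accepting solution plans}\label{sec:dta}

Fix a problem $P=(\SV,S)$ of finite width $w$. We build a DTA $\A_P$ that keeps a few past tokens for each rule and uses one clock for each of their endpoints.

\subsection{Memories}

Let $\lambda$ be a history ending at time $t$. Each token started by $\lambda$ is either \emph{closed}, if it has ended by time $t$, or \emph{running}. A \emph{continuation} of $\lambda$ is a plan $\Gamma$ with an encoding that extends $\lambda$. We write $F_t(\Gamma)$ for the set of tokens of $\Gamma$ that end after $t$.

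\begin{definition}[Memory]\label{def:memory}
A \emph{memory} for a rule $\Rule$ at $\lambda$ is a pair $(K,D)$, where $K$ is a set of closed tokens and $D\subseteq K$ is a set of triggers of $\Rule$. A continuation $\Gamma$ \emph{satisfies} $(K,D)$ if every trigger in $D\cup F_t(\Gamma)$ has a match in $K\cup F_t(\Gamma)$. If $\Rule$ is triggerless, then $D=\emptyset$, and we require instead that some statement have a match in $K\cup F_t(\Gamma)$. The memory is \emph{faithful} if it is satisfied by exactly those continuations that satisfy $\Rule$.
\end{definition}

Thus $D$ holds the past triggers that we still check, and $K$ holds the past tokens that we may still use as witnesses.

An automaton has no access to exact times, so it must choose what to forget from finite information. Let $C$ consist of $0$ and of the finite endpoints of all intervals in $P$. The \emph{table} of a finite set $\Theta$ of time points gives the sign of $\theta'-\theta-c$, for all $\theta,\theta'\in\Theta$ and $c\in C$. It determines the order of $\Theta$ and the truth of every atom whose terms take values in $\Theta$.

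For a rule $\Rule$, let $n_\Rule$ be the sum, over its statements, of their numbers of names. The next lemma is the core of the construction. Its proof is in Appendix~\ref{app:reduction}.

\begin{lemma}[Reduction]\label{lem:reduction}
Let $\Rule\in S$, and let $(K,D)$ be a memory for $\Rule$ at a history $\lambda$ ending at time $t$. There is a memory $(K',D')$, with $K'\subseteq K$ and $D'\subseteq D$, such that:
\begin{enumerate}
\item $|K'|\le 9\,n_\Rule^2\,w(\Rule)$;
\item a continuation of $\lambda$ satisfies $(K',D')$ if and only if it satisfies $(K,D)$;
\item $(K',D')$ can be selected knowing only $D$, the types of the running tokens and of the tokens in $K$, and the table of $0$, $t$, and the endpoints of these tokens up to time $t$. This takes time $(|K|+|P|)^{O(|P|)}$ and space polynomial in $|K|+|P|$.
\end{enumerate}
\end{lemma}

To see the idea, suppose that the links of $\Rule$ have no deadlines. As far as future events are concerned, an earlier past witness is then at least as good as a later one. There are exponentially many ways to divide a match between past and future. However, the earliest partial match for each division is a pointwise maximum of members of one small family, so it suffices to store that family. The triggers, in turn, fall into few classes, in each of which the latest trigger is the hardest to satisfy. If the links have no delays, the same argument applies with the order of time reversed.

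\subsection{Clocks and locations of $\A_P$}

After a history ending at time $t$, the automaton represents the running tokens and, for each rule $\Rule$, a memory $(K_\Rule,D_\Rule)$ with $|K_\Rule|\le9n_\Rule^2w$. Let $\Theta$ consist of $0$, $t$, the start times of the running tokens, and the endpoints of the tokens in the sets $K_\Rule$. Its cardinality is at most
\[
m=2+|\SV|+18\,w\sum_{\Rule\in S}n_\Rule^2=O(w|P|^2).
\]
The automaton has $m$ clocks. Each $\theta\in\Theta$ is assigned its own clock, which measures the time elapsed since $\theta$. A location records:
\begin{itemize}
\item the clocks in use, in the order of their time points;
\item the table of $\Theta$, given as the position of $\theta+c$ relative to $\Theta$, for each $\theta\in\Theta$ and $c\in C$;
\item for each running token, its type and the clock of its start;
\item for each rule $\Rule$ and each token in $K_\Rule$, its type, the clocks of its endpoints, and whether it belongs to $D_\Rule$.
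\end{itemize}
There are also an initial location, an accepting location, and a rejecting sink.

Each position in the table has at most $2m+1$ possible values. So a location is described by $O(m|P|\log(m|P|))$ bits. A finite load is at most the largest constant of $P$, and hence $\log m=O(|P|)$. The number of locations is therefore $2^{w|P|^{O(1)}}$.

\subsection{Transitions of $\A_P$}

From the initial location, the automaton requires a total letter at time $0$. It starts the corresponding tokens, sets $\Theta=\{0\}$, and sets all memories to $(\emptyset,\emptyset)$.

When a later letter arrives at time $t'$, the guard compares each clock in use with each constant in $C$. There is one transition for each outcome of these comparisons. The outcome extends the table to $\Theta\cup\{t'\}$. The automaton checks the durations of the tokens that end at $t'$, and checks the new values against the functions $T_x$. If a check fails, it moves to the sink. Otherwise, there are two cases.
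\begin{itemize}
\item If the letter is not $\#$, then for each rule $\Rule$ the automaton adds the newly closed tokens to $K_\Rule$, adds the triggers among them to $D_\Rule$, and applies Lemma~\ref{lem:reduction}. It then updates the running tokens and $\Theta$, and restricts the table. At most $m-1$ earlier time points remain in $\Theta$, and they keep their clocks. The first free clock is reset and assigned to $t'$.
\item If the letter is $\#$, then the input encodes a plan $\Gamma$, and $F_t(\Gamma)$ consists of the tokens that have just ended. The automaton moves to the accepting location if $\Gamma$ satisfies every memory $(K_\Rule,D_\Rule)$, which can be decided from the table.
\end{itemize}
All remaining transitions lead to the sink. A combination of location and guard that arises from no history is never used in a run. If the update is undefined on such a combination, or exceeds the stated bounds, we also direct it to the sink.

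\begin{lemma}\label{lem:correct}
The automaton $\A_P$ accepts $\Lang(P)$.
\end{lemma}
\begin{proof}
The checks on letters, values, and durations reject exactly the words that encode no plan. In view of the test performed on $\#$, it suffices to show that the memories stay faithful.

At time $0$, the set $F_0(\Gamma)$ contains all tokens of $\Gamma$, so $(\emptyset,\emptyset)$ is faithful. Consider a step from $t$ to $t'$ and a continuation $\Gamma$ of the longer history. The newly closed tokens are those in $F_t(\Gamma)\setminus F_{t'}(\Gamma)$. Adding them to the memory changes neither the triggers to be checked nor the tokens available for matches. The subsequent reduction preserves faithfulness by Lemma~\ref{lem:reduction}(2).
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $P$ be a planning problem of finite width $w$, over discrete or dense time, with constants in binary. There is a DTA for $P$ with $O(w|P|^2)$ clocks, whose guards use only $0$ and constants of $P$. Its size and its construction time are $2^{w|P|^{O(1)}}$. Over discrete time, there is also a DFA for $P$ within the same bound.

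In particular, if $P$ is one-sided and each rule has $O(\log|P|)$ statements that are not past, then the number of clocks is polynomial in $|P|$, and both automata have singly exponential size.
\end{theorem}
\begin{proof}
Take $\A_P$, which is correct by Lemma~\ref{lem:correct}. We have already counted its clocks and locations. There are $2^{|P|^{O(1)}}$ letters, and at most $(2|C|+1)^m$ guards for each location and letter. By Lemma~\ref{lem:reduction}(3), each transition is computed in time $2^{|P|^{O(1)}}$.

Over discrete time, let a DFA state be a location together with the clock values, capped at $\max C+1$. This multiplies the number of states by $(\max C+2)^m=2^{O(m|P|)}$. On each letter, the DFA simulates $\A_P$ and then advances all clocks by $1$. A state is accepting if $\A_P$ would accept on reading $\#$ from it.
\end{proof}

Together with Theorem~\ref{thm:nodta}, this classifies all sets of intervals.

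\begin{corollary}\label{cor:dichotomy}
Let $\mathcal I$ be a set of intervals. Over dense time, the following are equivalent.
\begin{enumerate}
\item Every problem whose links use only intervals from $\mathcal I$ has a DTA.
\item Either $\inf I=0$ for all $I\in\mathcal I$, or $\sup I\in\{0,\infty\}$ for all $I\in\mathcal I$.
\end{enumerate}
\end{corollary}
\begin{proof}
Under (2), all such problems are one-sided and so have finite width. If (2) fails, then $\mathcal I$ contains intervals $I$ and $J$ as in Theorem~\ref{thm:nodta}.
\end{proof}

\section{Strategy synthesis}\label{sec:games}

We adapt the rounds of the timeline-based games of~\cite{GMOCR20} so that they make sense over both time domains. In our version there are no separate domain rules, and the controller declares the end of the plan.

A \emph{game} is a planning problem in which each variable and each token type is assigned to either the \emph{controller} or the \emph{environment}. The owner of a variable chooses its values, and the owner of a type ends its tokens. At time $0$, the controller and then the environment choose their initial values. Each later round has three steps.
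\begin{enumerate}
\item The controller proposes a positive delay $\delta\in\T$, together with either $\#$ or a set of running tokens of its types.
\item The environment may \emph{accept} the proposal. Unless $\#$ was proposed, it may then add running tokens of its own types. Alternatively, it may replace the proposal by a positive delay $\delta'<\delta$ in $\T$ and a nonempty set of running tokens of its types.
\item Time advances and the selected tokens end. Unless the play has ended with $\#$, the controller and then the environment choose the next values of the affected variables.
\end{enumerate}
A player \emph{defaults} if it chooses a value forbidden by $T_x$, if it ends a token too early, or if a token of one of its types becomes too long. With $\#$, the controller counts as ending all tokens. The first player to default loses, and the controller loses if both default in the same round. Otherwise, a play that ends with $\#$ is won by the controller exactly when it encodes a solution plan.

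Following de Alfaro et al.~\cite{AFHMS03}, we do not let a player win by stopping time. An infinite play is won by the controller exactly when time converges and only finitely many of its proposals are accepted. Over discrete time, this never happens.

\begin{theorem}\label{thm:games}
Consider games whose planning problem $P$ has finite width $w$, over discrete or dense time. In time $2^{w|P|^{O(1)}}$, one can decide whether the controller has a winning strategy and, if so, compute one. Hence strategy existence is in 2EXPTIME for all one-sided problems. It is EXPTIME-complete when the width is bounded by a fixed polynomial in $|P|$, and is EXPTIME-hard already for width $1$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} We use the standard region construction for timed games~\cite{AD94,MPS95,AFHMS03}. Run $\A_P$ along the play. Add one clock, which is reset at the end of each round in which its value is at least $1$, and call such a round a \emph{tick}. Time diverges exactly when there are infinitely many ticks. Mark the rounds that are ticks or whose proposal is accepted. Continue lost plays by a marked loop and won plays by an unmarked loop. The controller now wins exactly when finitely many rounds are marked.

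Let $c=\max(C\cup\{1\})$. Over dense time, the valuations of the $m+1$ clocks fall into $2^{O(m\log(mc))}$ regions~\cite{AD94}. Valuations $\nu,\nu'$ in the same region satisfy the same guards and remain equivalent after equal resets. Moreover, there is an increasing bijection $f$ of $\Rp$ such that $\nu+\delta$ and $\nu'+f(\delta)$ are equivalent for all $\delta$. This bijection transfers both a proposed delay and every shorter delay from $\nu$ to $\nu'$. Defaults depend only on the location, the region, and the chosen actions, because each running token has a clock.

Thus the game has a finite quotient, whose positions consist of a location, a region, and the choices made so far in the round, with each delay replaced by the region it reaches. Winning strategies of either player lift from the quotient to the game. Over discrete time, we instead cap the clock values at $c+1$ and the delays at $c+2$, since longer delays give neither player a new option.

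In both cases we obtain a co-B\"uchi game of size $2^{w|P|^{O(1)}}$. Such games are positionally determined and can be solved in polynomial time~\cite{GTW02}. The resulting strategy runs $\A_P$ and selects its moves from the current position of the finite game.

\emph{Lower bound.} A \emph{countdown game} consists of a finite graph with edges $(s,d,s')$, an initial vertex $s_0$, and a target $c$, where $c$ and the weights $d$ are positive integers in binary. At vertex $s$, the first player picks the weight of an outgoing edge, and the second player picks an outgoing edge of that weight. The first player wins if the sum of the weights becomes exactly $c$. Deciding the winner is EXPTIME-complete~\cite{JLS08}. We may assume that $s_0$ has an outgoing edge and that all vertices are reachable.

The controller owns all types and a variable $x$. The values of $x$ are the pairs $(s,d)$ such that $s$ has an outgoing edge of weight $d$, with $D_x(s,d)=[d,d]$. The environment owns a variable $y$ whose values are the vertices, with durations in $[1,\infty)$. All transitions are allowed. Let $\mathit{next}(s,d,r)$ be $r$ if $(s,d,r)$ is an edge, and a fixed $d$-successor of $s$ otherwise. For each value $(s',d')$, take the rule
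\[
a_0[x=(s',d')]\to\bigvee_{\mathit{next}(s,d,r)=s'}\exists a[x=(s,d)]\,b[y=r].\ \s(a)=\s(b)\wedge\e(a)=\s(a_0),
\]
with the further disjunct $\s(a_0)=0$ if $s'=s_0$. Add a triggerless rule stating that some token for $x$ ends at time $c$. All links are qualitative and all statements of rules with a trigger are past, so the width is $1$.

The environment owns no type, so it must accept every proposal. If the first player wins the countdown game, the controller copies its strategy, restarts $x$ and $y$ together, and proposes $\#$ for time $c$. Suppose instead that the second player wins. Whenever $x$ and $y$ start tokens together, the environment answers as that player would. In a solution plan, the rules then force the timeline of $x$ to describe a play that follows the second player's strategy and reaches the sum $c$. No such play exists, so the controller loses.
\end{proof}

In the absence of an environment, disjunction comes for free.

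\begin{corollary}\label{cor:pspace}
Over discrete or dense time, plan existence is PSPACE-complete for problems whose rules have load bounded by a fixed polynomial in $|P|$, with any number of disjuncts. In particular, this holds for one-sided problems.
\end{corollary}
\begin{proof}
For each rule $a_0[x=v]\to\E_1\vee\dots\vee\E_k$, add a fresh variable $y$ with values $(u,j)\in V_x\times\{1,\dots,k\}$, all transitions, and $D_y(u,j)=D_x(u)$. Replace the rule by the rules
\[
a_0[y=(u,j)]\to\exists b[x=u].\ \s(a_0)=\s(b)\wedge\e(a_0)=\e(b)
\qquad\text{and}\qquad
a_0[y=(v,j)]\to\E_j,
\]
for all $u$ and $j$. Since the two timelines end together, the first group forces $y$ to be a copy of $x$ in which each token carries an index. The second group checks that the index of each trigger selects a true statement. Hence solvability is preserved. Loads do not increase, so the new problem has polynomial width.

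Locations and regions, or capped valuations, now have descriptions of polynomial size. By Lemma~\ref{lem:reduction}(3), successors can be computed in polynomial space. So an accepting run can be guessed step by step in polynomial space. Hardness holds already for qualitative problems~\cite{DGLM20}, whose solvability does not depend on the time domain.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The singly exponential deterministic construction for eager problems extends to all problems of polynomial width, with constants in binary and over dense as well as discrete time. These include the one-sided problems with logarithmically many disjuncts per rule. The number of clocks must in general grow linearly with the width. Among restrictions on the set of intervals used in links, one-sidedness is exactly what guarantees a DTA over dense time.

Both lower bounds concern the worst case, and a particular problem of infinite width may still have a DTA. It would be useful to recognize more such problems, for instance those whose two-sided links are non-punctual and point to the past (cf.~\cite{MNP05}). We also leave open the extension to infinite plans and the exact dependence of the number of clocks on the length of a rule.

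\appendix

\section{Proof of Lemma~\ref{lem:reduction}}\label{app:reduction}

Fix the rule $\Rule$, the history $\lambda$ ending at time $t$, and the memory $(K,D)$. Write $\mu$, $\kappa$, and $n$ for $\mu(\Rule)$, $\kappa(\Rule)$, and $n_\Rule$. Given a continuation $\Gamma$, write $F$ for $F_t(\Gamma)$. All notions below refer to the original set $K$.

\subsection{Partial matches}

For a name $a$ of type $(x,v)$, let $\mathrm{Dom}(a)$ be the following chain. First come the tokens of that type in $K$, in chronological order. Next comes the running token of $x$, if its value is $v$. The last element is a symbol $\later$, which stands for all tokens that have not started yet.

Let $g$ map each name $a$ of a statement $\E$ to an element of $\mathrm{Dom}(a)$. Each term $p$ then has a value $g(p)\in[0,t]\cup\{\infty\}$, where the end of a running token and both endpoints of $\later$ count as $\infty$. The values $g(\s(a))$ and $g(\e(a))$ are nondecreasing functions of $g(a)$.

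\begin{definition}[Partial match]
The map $g$ is a \emph{partial match} of $\E$ if the following conditions hold.
\begin{enumerate}
\item[(P1)] Every local atom whose terms all have finite values is true.
\item[(P2)] For every link $q-p\in I$: if $g(q)$ is finite, then $g(p)$ is finite and $g(q)-g(p)$ satisfies the lower bound of $I$.
\item[(P3)] For every link $q-p\in I$ with $u=\sup I<\infty$: if $g(p)$ is finite, then either $g(q)$ is finite and $g(q)-g(p)$ satisfies the upper bound of $I$, or $g(q)=\infty$ and $t-g(p)<u$.
\end{enumerate}
\end{definition}

In particular, a partial match makes every atom with finite terms true.

Let $\Gamma$ be a continuation and $h$ a match of $\E$ in $K\cup F$. The \emph{cut} of $h$ is obtained by replacing each token that starts after $t$ by $\later$, and each other token of $F$ by the corresponding running token. The cut is a partial match. Indeed, (P1) is clear, and (P2) follows from $h(p)\le h(q)$. For (P3), if $h(q)>t$, then $t-h(p)<h(q)-h(p)\le u$.

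\begin{lemma}\label{lem:lattice}
The partial matches of $\E$ are closed under pointwise minimum and pointwise maximum.
\end{lemma}
\begin{proof}
Each instance of (P1) concerns at most one name, so both operations preserve it.

For a fixed link, (P2) is a condition on the pair $(g(p),g(q))$. It remains true if $g(p)$ decreases or $g(q)$ increases. Condition (P3) remains true if $g(p)$ increases or $g(q)$ decreases. The only case that needs checking is that in which $g(p)$ is finite and $g(q)$ drops from $\infty$ to a finite value. That value is at most $t$, so the new difference is at most $t-g(p)<u$.

Now consider any condition on pairs $(y,z)$ that survives decreasing $y$ and increasing $z$, and two pairs that satisfy it. Their minimum is obtained from the pair with the smaller $z$ by decreasing $y$. Their maximum is obtained from the pair with the larger $y$ by increasing $z$. So both satisfy the condition. This applies to (P2) and, with the coordinates swapped, to (P3). The claim follows because the evaluation of terms is monotone on each chain, and thus commutes with minimum and maximum.
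\end{proof}

We next orient the chains. If $\Rule$ has $\mu$-bounded deadlines, let $\sqsubseteq$ be the order of $\mathrm{Dom}(a)$ given above. Otherwise $\Rule$ has $\mu$-bounded delays, and we let $\sqsubseteq$ be the reverse order. We extend $\sqsubseteq$ pointwise to partial matches, with meet $\sqcap$ and join $\sqcup$. From now on, \emph{least} and \emph{greatest} refer to $\sqsubseteq$.

A token in $K$ is \emph{old} if $K$ contains at least $\mu$ later tokens of the same type. In particular, all tokens in $K$ are old if $\mu=0$. Give \emph{rank} $0$ to the old elements of $\mathrm{Dom}(a)$, and ranks $1,2,\dots$ to the other elements, in chronological order. There are at most $\mu+3$ ranks, and two distinct elements have the same rank only if both are old.

We write $\rho$ for the rank and orient the ranks in the same way as $\mathrm{Dom}(a)$. For a partial match $g$, let $\rho(g)$ be the tuple of the ranks of its values. The map $\rho$ is monotone and commutes with $\sqcap$ and $\sqcup$.

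\begin{lemma}[Exchange]\label{lem:exchange}
Let $\Gamma$ be a continuation, and let $h$ be a match of $\E$ in $K\cup F$ with cut $g$. Let $g'\sqsubseteq g$ be a partial match with $\rho(g')=\rho(g)$. Then $g'$ is the cut of a match $h'$ in $K\cup F$ that agrees with $h$ on every name that $h$ sends to $F$.
\end{lemma}
\begin{proof}
Put $h'(a)=g'(a)$ if $g(a)$ is old, and $h'(a)=h(a)$ otherwise. Since $\rho(g')=\rho(g)$, this only replaces old tokens by old tokens, and cutting $h'$ gives $g'$. Moreover, the same terms are finite under $g$ and under $g'$.

An atom whose terms are all finite holds under $h'$, because $g'$ is a partial match. An atom none of whose names is sent to an old token holds because $h'$ and $h$ agree on its names. Any other atom has both an infinite term and a name sent to an old token. It is therefore a link $q-p\in I$ with exactly one finite term. By (P2), the finite term is $p$, so the old token is that of the source.

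Let $(x,v)$ be the type of the source, and put $B=\mu\,d(x,v)$. An old token of this type is followed by $\mu$ disjoint tokens, each of duration at least $d(x,v)$, that end by time $t$. Hence $h(p)$ and $h'(p)$ are at most $t-B$, while $h'(q)=h(q)>t$. So both
\[
\Delta=h(q)-h(p)\qquad\text{and}\qquad\Delta'=h'(q)-h'(p)
\]
exceed $B$. We know that $\Delta\in I$.

If $\Rule$ has $\mu$-bounded deadlines, then $\Delta>B$ forces $\sup I=\infty$. In this case $g'\sqsubseteq g$ gives $h'(p)\le h(p)$. So $\Delta'\ge\Delta$, and $\Delta'\in I$.

Otherwise, $\Rule$ has $\mu$-bounded delays, and $g'\sqsubseteq g$ gives $h'(p)\ge h(p)$. So $\inf I\le B<\Delta'\le\Delta$, and again $\Delta'\in I$.
\end{proof}

A statement is \emph{alive} for a trigger $\tau\in D$ if it has a partial match that sends $a_0$ to $\tau$. The trigger is \emph{settled} if some past statement is alive for it.

\begin{lemma}\label{lem:settled}
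For every continuation, each settled trigger has a match in $K\cup F$.
\end{lemma}
\begin{proof}
Let $g$ be a partial match of a past statement with $g(a_0)=\tau$. Since $\tau$ is closed, $g(\e(a_0))$ is finite. If $p\preceq q$ and $g(q)$ is finite, then so is $g(p)$, by (P2) and because closed tokens have finite starts. By Definition~\ref{def:width}, no name is sent to $\later$, and all terms in the atoms are finite. So all atoms are true, however the running tokens are completed.
\end{proof}

\subsection{The reduced memory and its size}

By Lemma~\ref{lem:lattice}, the following partial matches exist.
\begin{itemize}
\item If $\E$ is alive for $\tau$, let $L^\E_\tau$ and $M^\E_\tau$ be the least and the greatest partial match of $\E$ that send $a_0$ to $\tau$.
\item If some partial match of $\E$ sends the name $a$ to an element of rank $r$, let $L^\E_{a,r}$ be the least such partial match.
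\end{itemize}
The \emph{signature} of a trigger $\tau\in D$ consists of the set of statements alive for it, together with the tuple $\rho(M^\E_\tau)$ for each statement $\E$ in this set.

For each signature of an unsettled trigger, put in $D'$ the greatest trigger of $D$ with that signature. Let $K'$ consist of $D'$ and of the closed tokens used by the partial matches $L^\E_{a,r}$ and by the partial matches $L^\E_\tau$ with $\tau\in D'$. If $\Rule$ is triggerless, then $D'=\emptyset$ and only the $L^\E_{a,r}$ contribute.

Conditions (P1)--(P3), the chains, and the ranks depend only on the data listed in item~(3) of the lemma. Each extremal partial match can be found by enumerating at most $(|K|+2)^n$ maps, while keeping a running meet or join. This proves item~(3).

For item~(1), note that the statements alive for an unsettled trigger are not past. They thus form one of at most $2^\kappa$ sets. Fix such a set $J$, and take triggers $\tau\sqsubseteq\tau'$ whose set of alive statements is $J$. For $\E\in J$, the partial match $M^\E_\tau\sqcup M^\E_{\tau'}$ sends $a_0$ to $\tau'$. Hence $M^\E_\tau\sqsubseteq M^\E_{\tau'}$.

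So the signatures with set $J$ form a chain under the componentwise order. They have at most $n$ components, each of which can increase at most $\mu+2$ times. The chain therefore has at most $n(\mu+2)+1\le n(\mu+3)$ elements, and
\[
|D'|\le2^\kappa n(\mu+3).
\]
There are at most $n(\mu+3)$ partial matches $L^\E_{a,r}$, each using at most $n$ tokens. For a fixed $\tau$, the partial matches $L^\E_\tau$ together use at most $n$ tokens. Thus
\[
|K'|\le n^2(\mu+3)+(n+1)|D'|\le3\cdot2^\kappa n^2(\mu+3)\le9\,n^2\,w(\Rule).
\]

\subsection{Correctness of the reduction}

Item~(2) follows from the next two lemmas. The first shows that the discarded witnesses are not needed, and the second that the discarded triggers need not be checked.

\begin{lemma}
A continuation that satisfies $(K,D)$ also satisfies $(K',D')$.
\end{lemma}
\begin{proof}
Let $\tau$ be a trigger in $D'\cup F$, and let $h$ be a match for $\tau$ in $K\cup F$. If $\Rule$ is triggerless, let $h$ be any match of one of its statements in $K\cup F$. Let $\E$ be the statement matched by $h$, and let $g$ be the cut of $h$.

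Define $g'$ as the join of the partial matches $L^\E_{a,\rho(g(a))}$, for all names $a$ of $\E$, and also of $L^\E_\tau$ if $\tau\in D'$. Each of them is the least element of a set that contains $g$. So each exists, and $g'\sqsubseteq g$. By Lemma~\ref{lem:lattice}, $g'$ is a partial match. For each name $a$, we have
\[
L^\E_{a,\rho(g(a))}(a)\sqsubseteq g'(a)\sqsubseteq g(a),
\]
and the two outer elements have the same rank. Hence $\rho(g')=\rho(g)$.

Lemma~\ref{lem:exchange} gives a match $h'$ with cut $g'$. Every value of $g'$ is a value of one of the joined partial matches. So all closed tokens used by $h'$ lie in $K'$, and $h'$ is a match in $K'\cup F$. This settles the triggerless case. If $\tau\in F$, then $h'(a_0)=h(a_0)=\tau$. If $\tau\in D'$, then $L^\E_\tau\sqsubseteq g'\sqsubseteq g$ gives $h'(a_0)=g'(a_0)=\tau$.
\end{proof}

\begin{lemma}
A continuation that satisfies $(K',D')$ also satisfies $(K,D)$.
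\end{lemma}
\begin{proof}
A match in $K'\cup F$ is a match in $K\cup F$. This covers triggerless rules and the triggers in $D'\cup F$. Settled triggers are covered by Lemma~\ref{lem:settled}.

Let $\tau\in D$ be unsettled, and let $\tau'\in D'$ have the same signature, so that $\tau\sqsubseteq\tau'$. Take a match for $\tau'$ in $K\cup F$. Let $\E$ be its statement and $g$ its cut. Then $\E$ is alive for $\tau'$, and hence for $\tau$. Since $g\sqsubseteq M^\E_{\tau'}$, we have
\[
\rho(g)\sqsubseteq\rho(M^\E_{\tau'})=\rho(M^\E_\tau).
\]
Consider the partial match $g'=g\sqcap M^\E_\tau$. It satisfies
\[
g'\sqsubseteq g,\qquad\rho(g')=\rho(g)\sqcap\rho(M^\E_\tau)=\rho(g),\qquad g'(a_0)=\tau'\sqcap\tau=\tau.
\]
By Lemma~\ref{lem:exchange}, $g'$ is the cut of a match in $K\cup F$, and this is a match for $\tau$.
\end{proof}

This completes the proof of Lemma~\ref{lem:reduction}.

\begin{thebibliography}{99}

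\bibitem{AGGM23} R.~Acampora, L.~Geatti, N.~Gigante, and A.~Montanari. Qualitative past timeline-based games (extended abstract). In \emph{Proc.\ TIME 2023}, LIPIcs, article 22, 2023.

\bibitem{AGGMP24} R.~Acampora, L.~Geatti, N.~Gigante, A.~Montanari, and V.~Picotti. Controller synthesis for timeline-based games. \emph{Logical Methods in Computer Science}, 20(3):17, 2024.

\bibitem{AFHMS03} L.~de Alfaro, M.~Faella, T.~A. Henzinger, R.~Majumdar, and M.~Stoelinga. The element of surprise in timed games. In \emph{Proc.\ CONCUR 2003}, LNCS 2761, 2003.

\bibitem{AD94} R.~Alur and D.~L. Dill. A theory of timed automata. \emph{Theoretical Computer Science}, 126(2):183--235, 1994.

\bibitem{AFH96} R.~Alur, T.~Feder, and T.~A. Henzinger. The benefits of relaxing punctuality. \emph{Journal of the ACM}, 43(1):116--146, 1996.

\bibitem{Bir37} G.~Birkhoff. Rings of sets. \emph{Duke Mathematical Journal}, 3(3):443--454, 1937.

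\bibitem{BMMP18} L.~Bozzelli, A.~Molinari, A.~Montanari, and A.~Peron. Complexity of timeline-based planning over dense temporal domains: exploring the middle ground. In \emph{Proc.\ GandALF 2018}, EPTCS 277, pages 191--205, 2018.

\bibitem{BMMP19} L.~Bozzelli, A.~Molinari, A.~Montanari, and A.~Peron. Undecidability of future timeline-based planning over dense temporal domains. arXiv:1904.09184, 2019.

\bibitem{COU16} M.~Cialdea Mayer, A.~Orlandini, and A.~Umbrico. Planning and execution with flexible timelines: a formal account. \emph{Acta Informatica}, 53(6--8):649--680, 2016.

\bibitem{DGLM20} D.~Della Monica, N.~Gigante, S.~La Torre, and A.~Montanari. Complexity of qualitative timeline-based planning. In \emph{Proc.\ TIME 2020}, LIPIcs 178, article 16, 2020.

\bibitem{DMS25} D.~Della Monica, A.~Montanari, and P.~Sala. Synthesis of timeline-based planning strategies avoiding determinization. arXiv:2507.17988, 2025. Revises and extends the GandALF 2024 paper by R.~Acampora et al., arXiv:2410.22757.

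\bibitem{GMCO17} N.~Gigante, A.~Montanari, M.~Cialdea Mayer, and A.~Orlandini. Complexity of timeline-based planning. In \emph{Proc.\ ICAPS 2017}, pages 116--124, 2017.

\bibitem{GMOCR20} N.~Gigante, A.~Montanari, A.~Orlandini, M.~Cialdea Mayer, and M.~Reynolds. On timeline-based games and their complexity. \emph{Theoretical Computer Science}, 815:247--269, 2020.

\bibitem{GKS06} G.~Gottlob, C.~Koch, and K.~U. Schulz. Conjunctive queries over trees. \emph{Journal of the ACM}, 53(2):238--272, 2006.

\bibitem{GTW02} E.~Gr\"adel, W.~Thomas, and T.~Wilke, editors. \emph{Automata, Logics, and Infinite Games}. LNCS 2500, Springer, 2002.

\bibitem{JC95} P.~G. Jeavons and M.~C. Cooper. Tractable constraints on ordered domains. \emph{Artificial Intelligence}, 79(2):327--339, 1995.

\bibitem{JLS08} M.~Jurdzi\'nski, F.~Laroussinie, and J.~Sproston. Model checking probabilistic timed automata with one or two clocks. \emph{Logical Methods in Computer Science}, 4(3), 2008.

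\bibitem{MNP05} O.~Maler, D.~Ni\v{c}kovi\'c, and A.~Pnueli. Real time temporal logic: past, present, future. In \emph{Proc.\ FORMATS 2005}, LNCS 3829, 2005.

\bibitem{MPS95} O.~Maler, A.~Pnueli, and J.~Sifakis. On the synthesis of discrete controllers for timed systems. In \emph{Proc.\ STACS 1995}, LNCS 900, 1995.

\bibitem{Mus94} N.~Muscettola. HSTS: integrating planning and scheduling. In \emph{Intelligent Scheduling}, pages 169--212. Morgan Kaufmann, 1994.

\bibitem{NP10} D.~Ni\v{c}kovi\'c and N.~Piterman. From MTL to deterministic timed automata. In \emph{Proc.\ FORMATS 2010}, LNCS 6246, 2010.

\end{thebibliography}

\end{document}
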